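# A Global Maximum Principle for Conditional McKean–Vlasov FBSDEs with Regime Switching and Controlled Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a global maximum principle for decoupled forward-backward stochastic differential equations (FBSDEs) that interact through conditional laws, given a Markov chain and a common Brownian motion. The control domain need not be convex, and both the individual and the common volatility are controlled. The backward equation is multidimensional, and its driver may depend on the conditional joint law of $(X,Y,Z)$ and the control. We assume bounded continuous second derivatives, Lipschitz forward coefficients, a driver that is Lipschitz in the backward variables, and moments of some order $r>4$. The Hamiltonian contains a nonlocal shift of $Z$, given by a two-particle adjoint equation, and examples show that this shift cannot be omitted. For the model of Hao, Wen and Xiong [9], the result removes the assumption that $b_x,\sigma_x,b_{xx}$ are adapted to the chain, and it corrects their pointwise inequality. A multiplier rule for finitely many equality constraints is also obtained.

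**Key words:** regime switching, common noise, conditional McKean–Vlasov FBSDE, recursive utility, maximum principle, spike variation.

**AMS subject classifications.** 93E20, 60H10, 60H30.

## 1 Introduction

Fix $T>0$ and let $(\Omega,\mathbb P)=(\Omega^0\times\Omega^1,\mathbb P^0\otimes\mathbb P^1)$. The first factor carries the common noise: a Brownian motion $W^0$ of dimension $d_0\ge0$, and an independent finite-state Markov chain $\alpha$ with generator $(\lambda_{ij})$ and a given initial state. The second factor carries a Brownian motion $W$ of dimension $d_1\ge1$ and an independent initial value $X_0$. Let $\mathbb F=(\mathscr F_t)$ be the augmented filtration generated by these data. We write $\mathbb E^1$ and $\mathcal L^1$ for expectation and law on $\Omega^1$ with $\omega^0$ fixed, that is, conditionally on the common noise.

We list all driving martingales as $B^k$, $k\in\mathsf I\cup\mathsf C\cup\mathsf J$. The indices in $\mathsf I$ label the components of $W$, and those in $\mathsf C$ label the components of $W^0$. The set $\mathsf J$ consists of the transitions $k=(i,j)$ with $\lambda_k:=\lambda_{ij}>0$. If $N^k$ counts these transitions, we put
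$$B^k_t=\lambda_k^{-1/2}\Big(N^k_t-\lambda_k\int_0^t\chi^k_s\,ds\Big),\qquad \chi^k_t=\mathbf 1_{\{\alpha_{t-}=i\}}.$$

The controlled system, with $X\in\mathbb R^n$ and $Y\in\mathbb R^m$, is
$$dX_t=b(t,X_t,v_t,\nu_t,\alpha_{t-})\,dt+\sum_{k\in\mathsf I\cup\mathsf C}\sigma^k(t,X_t,v_t,\nu_t,\alpha_{t-})\,dB^k_t,\tag{1.1}$$
$$-dY_t=f(t,X_t,Y_t,Z_t,v_t,\mu_t,\alpha_{t-})\,dt-\sum_kZ^k_t\,dB^k_t,\qquad Y_T=\Phi(X_T,\mathcal L^1(X_T),\alpha_T),\tag{1.2}$$
where $\nu_t=\mathcal L^1(X_t,v_t)$ and $\mu_t=\mathcal L^1(X_t,Y_t,Z_t,v_t)$. Given $\gamma\in\mathbb R^m$, the cost to be minimized is
$$J(v)=\gamma\cdot\mathbb E[Y_0].\tag{1.3}$$
Conditional laws appear because the agents of a large population all experience the same $(\alpha,W^0)$, so only their individual noises average out. See Nguyen, Yin and Hoang [15] for switching systems and Carmona and Delarue [6] for a common Brownian motion.

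We recall the earlier work on non-convex control domains. Peng [17] introduced the second-order adjoint equation. For recursive costs, Hu [10] found that the driver must be evaluated at a shifted value of $Z$. His result was extended to fully coupled systems by Hu, Ji and Xue [12] and to quadratic drivers by Hu, Ji and Xu [11]. Zhang and Li [21] studied recursive costs with regime switching.

For unconditional mean-field problems, Peng's principle is due to Buckdahn, Djehiche and Li [3] and Buckdahn, Li and Ma [5]. Recursive versions were proved by Hao and Meng [8] and by Buckdahn, Li, Li and Wang [4]. Non-recursive problems involving the law of the control were studied by Acciaio, Backhoff-Veraguas and Carmona [1] and by Bo, Wang, Wei and Yu [2].

Two works on conditional interactions are closest to ours. Hao, Wen and Xiong [9], extending Nguyen, Yin and Nguyen [16], considered a scalar recursive problem with $d_0=0$ and interaction through $\mathbb E^1X_t$. Their Assumption 3 requires $b_x,\sigma_x,b_{xx}$ along the optimal trajectory to be adapted to the chain alone. It excludes even $dX=(\sin X+v)dt+dW$. Spille and Stannat [20] recently treated a controlled common Brownian noise, with a non-recursive cost and without switching. They use a second-order adjoint equation on a two-particle space, which they introduced in [19].

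We treat recursive costs and both kinds of common noise together, under Assumptions 1 and 2 below. The result goes beyond [9] and [20] in three ways.

(i) In [9], Assumption 3 serves to write the first variation of $Y$ as $p^0X^1+p^1\mathbb E^1X^1$, where $X^1$ is the first variation of $X$. We use instead $\pi X^1+\tilde{\mathbb E}[\Pi\tilde X^1]$, where $\Pi$ solves a first-order adjoint equation for two particles. No adaptedness assumption is then needed.

(ii) A change $\delta\sigma^k$ of the common volatility shifts $Z^k$ by
$$\pi\,\delta\sigma^k+\tilde{\mathbb E}\big[\Pi\,\widetilde{\delta\sigma^k}\big].$$
The first term is Hu's shift. The second is, to our knowledge, new. Omitting it gives a false necessary condition, even when all second-order adjoint processes vanish (Example 5.3).

(iii) The driver may depend on the conditional law of $Y$, $Z$ and $v$, and on the integrands of the switching martingales. No sign condition is imposed on its derivatives. We obtain a uniform expansion of the cost, so the maximum principle is equivalent to stationarity under spike variations.

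The inequality stated in [9, Theorem 2.5] can fail under the assumptions of that paper (Example 5.1). Corollary 2.7 gives the correct form.

Our proof uses Hu's shift [10], the forward adjoint process of Peng [18], and the two-particle second-order equation of [19, 20]. The equation for $\Pi$ develops the two-component adjoint equation of [9].

Section 2 states the results. Sections 3 and 4 contain the first- and second-order expansions. Section 5 gives examples, Section 6 treats constraints, and Section 7 contains final remarks. The remaining proofs are in the Appendix.

## 2 Main result

Let $(V,d)$ be a separable metric space, and put $|a|=d(a,a_0)$ for a fixed $a_0\in V$. Fix $r>4$ and assume $\mathbb E|X_0|^r<\infty$.

**Definition 2.1.** The set $\mathcal V$ of admissible controls consists of the progressively measurable $V$-valued processes $v$ with $\sup_t\mathbb E|v_t|^r<\infty$.

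We write $\|\cdot\|_\beta$ for the norm of $L^\beta(\Omega)$, and $\|\cdot\|_{\beta,\kappa}$ for the norm of $L^\beta(\Omega;L^\kappa(0,T))$. The progressive processes with finite norm form the space $L^{\beta,\kappa}$. We also put
$$\langle\xi,\eta\rangle=\mathbb E^1[\xi\cdot\eta],\qquad |\xi|_\circ=(\mathbb E^1|\xi|^2)^{1/2},\qquad |\xi|_*=|\xi|+|\xi|_\circ .$$
By Jensen's inequality, $\||\xi|_*\|_{\beta,\kappa}\le2\|\xi\|_{\beta,\kappa}$ for $\beta\ge2$ and $\kappa\in\{2,\infty\}$.

Stochastic integrands are taken in their predictable versions. For $k\in\mathsf J$ we set $\sigma^k=0$, and the integrands in every backward equation are normalized by $Z^k=\chi^kZ^k$. A tilde or a check denotes evaluation on a further copy of $\Omega^1$, with the same $\omega^0$. The symbols $\tilde{\mathbb E}$ and $\check{\mathbb E}$ denote integration over these copies.

Let $\mathscr P_2$ denote the Wasserstein space of order two. We use Lions derivatives with respect to the state variables only, in the following integrated form.

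**Definition 2.2.** Let $\varphi(\theta,a,\mu)$ be a Borel function of a Euclidean variable $\theta$, a parameter $a$, and $\mu\in\mathscr P_2(\mathbb R^N\times V)$. It is *differentiable* if there are Borel functions $\varphi_\theta(\theta,a,\mu)$ and $\varphi_\mu(\theta,a,\mu;\theta',a')$ such that
$$\varphi(\theta+h,a,\mu_1)-\varphi(\theta,a,\mu_0)=\int_0^1\Big\{\varphi_\theta(\theta+\tau h,a,\mu_\tau)h+\mathbb E^1\big[\varphi_\mu(\theta+\tau h,a,\mu_\tau;\eta+\tau\xi,u)\xi\big]\Big\}d\tau$$
for all $\theta,h,a$ and all square integrable $\eta,\xi,u$ on $\Omega^1$, where $\mu_\tau=\mathcal L^1(\eta+\tau\xi,u)$.

It is *regular* if, in addition:

- $\varphi_\theta$ and $\varphi_\mu$ are differentiable, the latter with Euclidean variable $(\theta,\theta')$;
- the resulting derivatives $\varphi_{\theta\theta},\varphi_{\theta\mu},\varphi_{\mu\theta},\varphi_{\mu\theta'},\varphi_{\mu\mu}$ are bounded, and are jointly continuous in the Euclidean and measure variables.

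Below, all functions are jointly Borel, and all bounds are uniform in time and regime. We take $\theta=x$ for $b,\sigma,\Phi$ and $\theta=(x,y,z)$ for $f$. Put $\|\mu\|_{x,a}^2=\int(|x|^2+|a|^2)d\mu$, and define $\|\mu\|_{y,z}$ likewise. Variables on which a function does not depend are omitted from its bounds.

**Assumption 1.** The functions $b,\sigma$ are regular, their first derivatives are bounded, and $|b|+|\sigma|\le L(1+|x|+|a|+\|\mu\|_{x,a})$.

**Assumption 2.** The functions $f,\Phi$ are regular. The $y$- and $z$-components of $f_\theta,f_\mu$ are bounded. Their $x$-components, as well as $\Phi_x,\Phi_\mu$, are bounded by $L(1+|x|+|a|+|x'|+|a'|+\|\mu\|_{x,a})$. Moreover, $|f|$ and $|\Phi|$ are bounded by
$$L\big(1+|x|^2+|a|^2+\|\mu\|_{x,a}^2+|y|+|z|+\|\mu\|_{y,z}\big).$$

For random variables $\eta,u$ we abbreviate
$$\varphi[\eta,u]=\varphi(t,\eta,u,\mathcal L^1(\eta,u),\alpha_{t-}),$$
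and define $\Phi[\eta]$ similarly. Time, regime and law arguments are often suppressed. For regular $\varphi$, Definition 2.2 shows that $\tau\mapsto\varphi[\eta+\tau\xi,u]$ is $C^2$. With $S=(\eta,u)$, its second derivative at $0$ is
$$\begin{aligned}\varphi''[\eta,u](\xi,\xi)={}&\varphi_{\theta\theta}(S)(\xi,\xi)+\tilde{\mathbb E}\big[(\varphi_{\theta\mu}+\varphi_{\mu\theta})(S;\tilde S)(\xi,\tilde\xi)+\varphi_{\mu\theta'}(S;\tilde S)(\tilde\xi,\tilde\xi)\big]\\&+\tilde{\mathbb E}\check{\mathbb E}\big[\varphi_{\mu\mu}(S;\tilde S,\check S)(\tilde\xi,\check\xi)\big].\end{aligned}\tag{2.1}$$
In both mixed derivatives, the first slot is the $\theta$-direction.

**Lemma 2.3.** Under Assumptions 1–2, for each $v\in\mathcal V$ the system (1.1)–(1.2) has a unique solution $\Theta=(X,Y,Z)\in L^{r,\infty}\times L^{r/2,\infty}\times L^{r/2,2}$. Its norm is bounded in terms of the data and $\sup_t\mathbb E|v_t|^r$.

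*Proof.* Apply Lemma 8.1(i) with $\beta=r$. Then $\Phi[X_T]\in L^{r/2}$ and $f[X,0,0,v]\in L^{r/2,1}$, so Lemma 8.1(ii) applies with $\beta=r/2$. ∎

### Pairs

Two of the adjoint processes are operators. A *pair* $\mathcal A=(A^{\rm loc},A^{\rm ker})$ consists of a random matrix on $\Omega$ and a random matrix on the two-particle space $\Omega\times\Omega^1$. It acts by
$$\mathcal A\xi=A^{\rm loc}\xi+\tilde{\mathbb E}[A^{\rm ker}\tilde\xi].$$
The adjoint $\mathcal A^*$ for $\langle\cdot,\cdot\rangle$ is obtained by transposing both matrices and exchanging the two particles. The composition $\mathcal A\mathcal C$ is the pair with local part $A^{\rm loc}C^{\rm loc}$ and kernel
$$A^{\rm loc}C^{\rm ker}+A^{\rm ker}\tilde C^{\rm loc}+\check{\mathbb E}\big[A^{\rm ker}(\omega^1,\check\omega^1)C^{\rm ker}(\check\omega^1,\tilde\omega^1)\big].$$
The norm of a pair is the sum of the norms of its parts. Integration over a copy of $\Omega^1$ is a contraction of $L^{\beta,\kappa}$. Hence, for exponents in $[1,\infty]$, Hölder's inequality gives
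$$\|\mathcal A\mathcal C\|_{\beta,\kappa}\le\|\mathcal A\|_{\beta_1,\kappa_1}\|\mathcal C\|_{\beta_2,\kappa_2},\qquad \tfrac1\beta=\tfrac1{\beta_1}+\tfrac1{\beta_2},\quad\tfrac1\kappa=\tfrac1{\kappa_1}+\tfrac1{\kappa_2}.\tag{2.2}$$
The same holds with a process $\xi$ in place of $\mathcal C$.

The following notation separates individual from common noise:
$$\mathcal A^{[k]}=(A^{\rm loc},0)\ \text{ if }k\in\mathsf I,\qquad \mathcal A^{[k]}=\mathcal A\ \text{ if }k\notin\mathsf I.$$
We say that $(\mathcal A,\mathcal Q,\widehat{\mathcal Q})$ *has driver* $\mathcal G$ if
$$\begin{aligned}dA^{\rm loc}&=-G^{\rm loc}dt+\sum_kQ^{k,\rm loc}dB^k,\\ dA^{\rm ker}&=-G^{\rm ker}dt+\sum_kQ^{k,\rm ker}dB^k+\sum_{k\in\mathsf I}\widehat Q^{k,\rm ker}d\tilde B^k.\end{aligned}\tag{2.3}$$
By convention, $\widehat Q^{k,\rm loc}=Q^{k,\rm loc}$ for all $k$, and $\widehat{\mathcal Q}^k=\mathcal Q^k$ for $k\notin\mathsf I$.

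### Adjoint equations and the Hamiltonian

Fix $\bar v\in\mathcal V$ with solution $\bar\Theta=(\bar X,\bar Y,\bar Z)$, and put $S=(\bar\Theta,\bar v)$. For each coefficient, define the pair
$$D\varphi=(\varphi_\theta(S),\varphi_\mu(S;\tilde S)).$$
The blocks of $Df$ are denoted by $D_xf$, $D_yf$ and $D_zf=(D_{z^k}f)_k$. For a random vector $\psi$, define
$$D^2\varphi\{\psi\}=\Big(\psi\cdot\varphi_{\theta\theta}(S)+\tilde{\mathbb E}[\tilde\psi\cdot\varphi_{\mu\theta'}(\tilde S;S)],\ \ \psi\cdot(\varphi_{\theta\mu}+\varphi_{\mu\theta})(S;\tilde S)+\check{\mathbb E}[\check\psi\cdot\varphi_{\mu\mu}(\check S;S,\tilde S)]\Big).$$
By (2.1) and Fubini's theorem, $\langle\xi,D^2\varphi\{\psi\}\xi\rangle=\langle\psi,\varphi''[S](\xi,\xi)\rangle$.

The vector-valued first-order adjoint equations are
$$d\Gamma=(D_yf)^*\Gamma\,dt+\sum_k(D_{z^k}f)^*\Gamma\,dB^k,\qquad\Gamma_0=\gamma,\tag{2.4}$$
$$-dp=\Big\{(Db)^*p+\sum_k(D\sigma^k)^*q^k+(D_xf)^*\Gamma\Big\}dt-\sum_kq^kdB^k,\qquad p_T=(D\Phi)^*\Gamma_T.\tag{2.5}$$
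The first-order pair $\mathcal P=(\pi,\Pi)$ is defined by
$$(\mathcal P,\mathcal Q,\widehat{\mathcal Q})\ \text{ has driver }\ \mathcal P\,Db+\sum_k\widehat{\mathcal Q}^kD\sigma^k+Df\,\mathcal T,\qquad\mathcal P_T=D\Phi,\tag{2.6}$$
where
$$\mathcal Z^k=\mathcal Q^k+\mathcal P^{[k]}D\sigma^k,\qquad\mathcal T\xi=\big(\xi,\mathcal P\xi,(\mathcal Z^k\xi)_k\big).$$
The second-order pair $\mathcal R=(P,R)$ has terminal value $\mathcal R_T=D^2\Phi\{\Gamma_T\}$, and $(\mathcal R,\mathcal N,\widehat{\mathcal N})$ has driver
$$(Db)^*\mathcal R+\mathcal R\,Db+\sum_k\Big(\widehat{\mathcal N}^kD\sigma^k+(D\sigma^k)^*\mathcal N^k+(D\sigma^k)^*\mathcal R^{[k]}D\sigma^k\Big)+\mathcal M,\tag{2.7}$$
where
$$\mathcal M=D^2b\{p\}+\sum_kD^2\sigma^k\{q^k\}+\mathcal T^*D^2f\{\Gamma\}\mathcal T.$$

**Lemma 2.4.** Under Assumptions 1–2, the linear equations (2.4)–(2.7) have unique solutions with
$$\Gamma\in\bigcap_{\beta<\infty}L^{\beta,\infty},\qquad\mathcal P\in L^{r,\infty},\qquad\mathcal Q,\widehat{\mathcal Q},\mathcal T\in L^{r,2},\qquad p,\mathcal R\in L^{2,\infty},\qquad q,\mathcal N,\widehat{\mathcal N}\in L^{2,2}.$$

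The proof is in the Appendix. For a $V$-valued, $\mathscr F_t$-measurable $u$ with $\mathbb E|u|^r<\infty$, put
$$\delta b(u)=b[\bar X,u]-b[\bar X,\bar v],\qquad\delta\sigma^k(u)=\sigma^k[\bar X,u]-\sigma^k[\bar X,\bar v],\qquad\Delta^k(u)=\mathcal P^{[k]}\delta\sigma^k(u).$$
The Hamiltonian, normalized so that $\mathcal H(t,\bar v_t)=0$, is
$$\begin{aligned}\mathcal H(t,u)={}&\langle p,\delta b(u)\rangle+\sum_k\langle q^k,\delta\sigma^k(u)\rangle+\frac12\sum_k\big\langle\delta\sigma^k(u),\mathcal R^{[k]}\delta\sigma^k(u)\big\rangle\\&+\big\langle\Gamma,\ f[\bar X,\bar Y,\bar Z+\Delta(u),u]-f[\bar\Theta,\bar v]-D_zf\,\Delta(u)\big\rangle.\end{aligned}\tag{2.8}$$

For $M\ge\sup_t\mathbb E|\bar v_t|^r$, let $\mathcal V(M,\varepsilon)$ be the set of $v\in\mathcal V$ that satisfy $\sup_t\mathbb E|v_t|^r\le M$ and agree with $\bar v$ outside some deterministic Borel set of times of measure at most $\varepsilon$. We call $\bar v$ *stationary* if, for every such $M$,
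$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1}\inf_{v\in\mathcal V(M,\varepsilon)}\big(J(v)-J(\bar v)\big)\ge0.$$

**Theorem 2.5.** Let Assumptions 1–2 hold and let $\bar v\in\mathcal V$.

(i) For each $M$, uniformly over $v\in\mathcal V(M,\varepsilon)$,
$$J(v)-J(\bar v)=\mathbb E\int_0^T\mathcal H(t,v_t)\,dt+o(\varepsilon).\tag{2.9}$$

(ii) The control $\bar v$ is stationary if and only if, for every $v\in\mathcal V$,
$$\mathcal H(t,v_t)\ge\mathcal H(t,\bar v_t)=0,\qquad dt\otimes\mathbb P^0\text{-a.e.}\tag{2.10}$$
In particular, every optimal control satisfies (2.10).

Condition (2.10) compares actions of the whole population. When the law of the control is absent, it implies a pointwise condition in which the kernels $\Pi$ and $R$ do not appear.

**Corollary 2.6.** Let Assumptions 1–2 hold. Suppose that the coefficients and their derivatives involve only the law of the state variables, and not that of the control. Put $\bar\mu=\mathcal L^1(\bar\Theta)$ and
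$$\zeta=\big(0,0,(\pi\,\delta\sigma^k(a))_k\big),\qquad\Lambda(\theta')=\mathbb E^1\big[\Gamma^\top f_\mu(\bar\Theta,\bar v,\bar\mu;\theta')\big].$$
If (2.10) holds, then for each $a\in V$, $dt\otimes\mathbb P$-a.e.,
$$\begin{aligned}h(t,a):={}&p\cdot\delta b(a)+\sum_k\Big(q^k\cdot\delta\sigma^k(a)+\tfrac12\delta\sigma^k(a)\cdot P\,\delta\sigma^k(a)\Big)\\&+\Gamma\cdot\big\{f(\bar\Theta+\zeta,a,\bar\mu)-f(\bar\Theta,\bar v,\bar\mu)-f_\theta(\bar\Theta,\bar v,\bar\mu)\zeta\big\}\\&+\int_0^1\big\{\Lambda(\bar\Theta+\tau\zeta)-\Lambda(\bar\Theta)\big\}\zeta\,d\tau\ \ge\ 0.\end{aligned}\tag{2.11}$$
If $b,\sigma,f$ are continuous in $a$, the null set can be chosen independently of $a$.

The proof is in the Appendix.

We now specialize to the model of [9]. There $n=m=d_1=1$, $d_0=0$ and $\gamma=1$. The law enters only through $x'=\mathbb E^1X_t$, and $f$ depends on $Z$ only through the integrand $z$ of $W$. Assumptions 1–2 of [9] imply ours.

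The backward equation in [9] has no switching martingale and need not be solvable: take $f=0$ and $\Phi=\mathbf 1_{\{\alpha_T=1\}}$. We therefore read it as (1.2), which has the same solution whenever the former is solvable. Below, $d\mathsf M$ denotes an integral against $(B^k)_{k\in\mathsf J}$, different in each equation.

**Corollary 2.7.** In this model, suppose that Assumptions 1–2 of [9] hold, and let $\bar v$ be optimal in $\mathcal V$. Assumption 3 of [9] is not required. Let
$$\begin{aligned}d\Gamma&=f_y\Gamma\,dt+f_z\Gamma\,dW,\\-dp&=\big\{b_xp+\sigma_xq+f_x\Gamma+\mathbb E^1[b_{x'}p+\sigma_{x'}q+f_{x'}\Gamma]\big\}dt-q\,dW-d\mathsf M,\\-d\pi&=\big\{(b_x+f_y+f_z\sigma_x)\pi+(\sigma_x+f_z)\varrho+f_x\big\}dt-\varrho\,dW-d\mathsf M,\\-dP&=\big\{(2b_x+\sigma_x^2)P+2\sigma_xQ+b_{xx}p+\sigma_{xx}q+\Gamma\,\mathsf t^\top D^2_{xyz}f\,\mathsf t\big\}dt-Q\,dW-d\mathsf M,\end{aligned}$$
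where $\mathsf t=(1,\pi,\varrho+\sigma_x\pi)^\top$ and
$$\Gamma_0=1,\qquad p_T=\Phi_x\Gamma_T+\mathbb E^1[\Phi_{x'}\Gamma_T],\qquad\pi_T=\Phi_x,\qquad P_T=\Gamma_T\Phi_{xx}.$$
Then for each $a\in V$, $dt\otimes\mathbb P$-a.e.,
$$\begin{aligned}&p\,\delta b(a)+(q-\Gamma f_z\pi)\,\delta\sigma(a)+\tfrac12P\,\delta\sigma(a)^2\\&\quad+\Gamma\big\{f(\bar X,\mathbb E^1\bar X,\bar Y,\bar Z+\pi\delta\sigma(a),a)-f(\bar X,\mathbb E^1\bar X,\bar Y,\bar Z,\bar v)\big\}\ge0.\end{aligned}\tag{2.12}$$

*Proof.* Here $\varphi_\mu$ has the single nonzero component $\varphi_{x'}$, and $\varphi_{\mu\theta'}=0$. The four equations are therefore (2.4), (2.5) and the local parts of (2.6), (2.7). The last term of (2.11) vanishes. ∎

## 3 First-order expansion

Throughout Sections 3 and 4, Assumptions 1–2 hold. Fix $M$, a sequence $\varepsilon\downarrow0$, and controls $v=v^\varepsilon\in\mathcal V(M,\varepsilon)$ with exceptional time sets $E=E_\varepsilon$. These choices are arbitrary, so estimates along the sequence give the uniformity in Theorem 2.5. Constants $C$ do not depend on $\varepsilon$. Fix also $s\in(2,r/2)$.

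For a fixed process or pair $g\in L^{\beta,2}$ with $\beta<\infty$, dominated convergence and the Cauchy–Schwarz inequality give
$$\|\mathbf 1_Eg\|_{\beta,2}\to0,\qquad\|\mathbf 1_Eg\|_{\beta,1}\le\sqrt\varepsilon\,\|\mathbf 1_Eg\|_{\beta,2}.\tag{3.1}$$

Let $\Theta$ be the solution for $v$, and put $(\delta X,\delta Y,\delta Z)=\Theta-\bar\Theta$. We write $\delta b,\delta\sigma,\Delta$ for the values at $u=v_t$. They vanish outside $E$. Set
$$\Theta^\Delta=(\bar X,\bar Y,\bar Z+\Delta),\qquad\eta=\Theta-\Theta^\Delta,\qquad w=1+|X|_*+|\bar X|_*+|v|_*+|\bar v|_*.$$
Then $\sup_t\|w_t\|_r\le C$ and $|\delta b|+|\delta\sigma|\le Cw\mathbf 1_E$. Minkowski's inequality and (2.2) yield
$$\|w\|_{r,2}\le C,\qquad\|\mathbf 1_Ew\|_{r,1}\le C\varepsilon,\qquad\|\mathbf 1_Ew\|_{r,2}+\|\Delta\|_{r/2,2}\le C\sqrt\varepsilon.\tag{3.2}$$
Put $\ell=\mathbf 1_E(w^2+|\bar Y|_*+|\bar Z|_*+|\Delta|_*)$. By the growth of $f$, (3.1) and (3.2),
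$$|f[\bar\Theta,v]-f[\bar\Theta,\bar v]|+|f[\Theta^\Delta,v]-f[\bar\Theta,\bar v]|\le C\ell,\qquad\|\ell\|_{r/2,1}=o(\sqrt\varepsilon).\tag{3.3}$$

The first-order variational equation is
$$dX^1=(Db\,X^1+\delta b)\,dt+\sum_k(D\sigma^kX^1+\delta\sigma^k)\,dB^k,\qquad X^1_0=0.\tag{3.4}$$

**Lemma 3.1.** We have
$$\|\delta X\|_{r,\infty}+\|X^1\|_{r,\infty}+\|\delta Y\|_{r/2,\infty}+\|\eta\|_{r/2,2}+\|\mathcal TX^1\|_{r/2,2}\le C\sqrt\varepsilon.$$

*Proof.* Both $\delta X$ and $X^1$ solve equations of the form in Lemma 8.1(i), with source terms $\delta b,\delta\sigma$. So (3.2) gives their bounds, and (2.2) gives the bound on $\mathcal TX^1$.

Next, $(\delta Y,\delta Z)$ solves the equation of Lemma 8.1(ii) with
$$F(y,z)=f[X,\bar Y+y,\bar Z+z,v]-f[X,\bar Y,\bar Z,v],\qquad g=f[X,\bar Y,\bar Z,v]-f[\bar\Theta,\bar v].$$
Here $|g|\le C(w|\delta X|_*+\ell)$ and $|\delta Y_T|\le Cw_T|\delta X_T|_*$. Thus $\|g\|_{r/2,1}+\|\delta Y_T\|_{r/2}\le C\sqrt\varepsilon$. Together with the bound on $\Delta$, this proves the remaining estimates. ∎

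The next lemma explains the notation $\mathcal A^{[k]}$.

**Lemma 3.2.** Let $(\mathcal A,\mathcal Q,\widehat{\mathcal Q})\in L^{2,\infty}\times L^{2,2}\times L^{2,2}$ have driver $\mathcal G\in L^{2,1}$. Let $d\xi=\mathsf b\,dt+\sum_k\mathsf s^kdB^k$ and $\xi_0=0$, where $\mathsf b,\mathsf s^k\in L^{4,2}$ and $\mathsf s^k=0$ for $k\in\mathsf J$. Then
$$d(\mathcal A\xi)=\Big(-\mathcal G\xi+\mathcal A\mathsf b+\sum_k\widehat{\mathcal Q}^k\mathsf s^k\Big)dt+\sum_k\big(\mathcal Q^k\xi+\mathcal A^{[k]}\mathsf s^k\big)dB^k.$$

*Proof.* For the local part this is the product rule, since $\xi$ is continuous.

The copy $\tilde\xi$ is driven by $\tilde B^k$ for $k\in\mathsf I$ and by $B^k$ for $k\in\mathsf C$. Omitting the superscript "ker", we obtain
$$\begin{aligned}d(A\tilde\xi)={}&\Big(-G\tilde\xi+A\tilde{\mathsf b}+\sum_k\widehat Q^k\tilde{\mathsf s}^k\Big)dt+\sum_kQ^k\tilde\xi\,dB^k\\&+\sum_{k\in\mathsf C}A\tilde{\mathsf s}^kdB^k+\sum_{k\in\mathsf I}(\widehat Q^k\tilde\xi+A\tilde{\mathsf s}^k)\,d\tilde B^k.\end{aligned}$$
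All stochastic integrands belong to $L^{1,2}$. For such an integrand $g$,
$$\tilde{\mathbb E}\int g\,dB^k=\int\tilde{\mathbb E}[g]\,dB^k\quad\text{for all }k,\qquad\tilde{\mathbb E}\int g\,d\tilde B^k=0\quad\text{for }k\in\mathsf I.$$
These identities are immediate for bounded simple integrands and extend by (8.1). Applying $\tilde{\mathbb E}$ completes the proof. ∎

Applied to (2.6) and (3.4), the lemma gives
$$d(\mathcal PX^1)=\Big(-Df\,\mathcal TX^1+\mathcal P\delta b+\sum_k\widehat{\mathcal Q}^k\delta\sigma^k\Big)dt+\sum_k(\mathcal Z^kX^1+\Delta^k)\,dB^k.\tag{3.5}$$

Define the remainders
$$e^b=b[X,v]-b[\bar X,v]-Db\,\delta X,\qquad e^f=f[\Theta,v]-f[\Theta^\Delta,v]-Df\,\eta,$$
and $e^\Phi=\Phi[X_T]-\Phi[\bar X_T]-D\Phi\,\delta X_T$. Define $e^\sigma$ in the same way as $e^b$. The bounds on the first derivatives give, at all times,
$$|e^b|+|e^\sigma|\le C|\delta X|_*,\qquad|e^f|\le C(w|\delta X|_*+|\eta|_*).\tag{3.6}$$
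Outside $E$ we have $v=\bar v$ and $\Theta^\Delta=\bar\Theta$. Hence (2.1) gives
$$|e^b|+|e^\sigma|\le C|\delta X|_*^2\ \text{ and }\ |e^f|\le C|\eta|_*^2\ \text{ on }E^c,\qquad|e^\Phi|\le C|\delta X_T|_*^2.\tag{3.7}$$

**Proposition 3.3.** Each of
$$\|\delta X-X^1\|_{2s,\infty},\qquad\|\eta-\mathcal TX^1\|_{s,2},\qquad\|\mathbf 1_E\mathcal TX^1\|_{s,2},\qquad\|\mathbf 1_E\eta\|_{s,2}$$
is $o(\sqrt\varepsilon)$.

*Proof.* Use (3.6) on $E$ and (3.7) on $E^c$. By Lemma 3.1,
$$\|e^b\|_{r/2,2}+\|e^\sigma\|_{r/2,2}+\|e^\Phi\|_{r/2}+\|e^f\|_{r/4,1}\le C\varepsilon.\tag{3.8}$$
The process $\delta X-X^1$ solves (3.4) with sources $e^b,e^\sigma$ in place of $\delta b,\delta\sigma$. It is therefore $O(\varepsilon)$ in $L^{r/2,\infty}$. It is also $O(\sqrt\varepsilon)$ in $L^{r,\infty}$. Since $2s<r$, interpolation gives the first claim.

Similarly, (3.6) gives $\|e^f\|_{r/2,1}\le C\sqrt\varepsilon$. Interpolating with (3.8) yields $\|e^f\|_{s,1}=o(\sqrt\varepsilon)$.

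Put $y=\delta Y-\mathcal PX^1$ and $z^k=\delta Z^k-\Delta^k-\mathcal Z^kX^1$, so that $\eta-\mathcal TX^1=(\delta X-X^1,y,z)$. By (3.5),
$$-dy=(D_yf\,y+D_zf\,z+g)\,dt-\sum_kz^kdB^k,\qquad y_T=D\Phi(\delta X_T-X^1_T)+e^\Phi,$$
where
$$g=D_xf(\delta X-X^1)+e^f+\big(f[\Theta^\Delta,v]-f[\bar\Theta,\bar v]\big)+\mathcal P\delta b+\sum_k\widehat{\mathcal Q}^k\delta\sigma^k.$$
We have $D\Phi\in L^r$ and $D_xf\in L^{r,2}$. Thus $\|y_T\|_s=o(\sqrt\varepsilon)$, and the first three terms of $g$ are $o(\sqrt\varepsilon)$ in $L^{s,1}$, the third by (3.3). In that norm the last two terms are bounded by
$$\|\mathcal P\|_{r,\infty}\|\delta b\|_{r,1}+C\|\mathbf 1_E\widehat{\mathcal Q}\|_{r,2}\|\delta\sigma\|_{r,2}=o(\sqrt\varepsilon).$$
Lemma 8.1(ii) now gives the second claim.

Finally, $\|\mathbf 1_E\mathcal TX^1\|_{s,2}\le\|\mathbf 1_E\mathcal T\|_{r,2}\|X^1\|_{r,\infty}=o(\sqrt\varepsilon)$ by (3.1). The fourth claim follows from the second and third. ∎

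## 4 Second-order expansion

We first use duality to remove all linear terms from the cost. No second-order variational equation is then required. In this section, sums over $k$ are understood in pairings with $q$.

**Lemma 4.1.** The following identity holds:
$$J(v)-J(\bar v)=\mathbb E\int_0^T\Big(\mathcal H(t,v_t)-\frac12\sum_k\langle\delta\sigma^k,\mathcal R^{[k]}\delta\sigma^k\rangle\Big)dt+I,$$
where
$$I=\mathbb E\langle\Gamma_T,e^\Phi\rangle+\mathbb E\int_0^T\big(\langle p,e^b\rangle+\langle q,e^\sigma\rangle+\langle\Gamma,e^f\rangle\big)dt.$$

*Proof.* In the following two applications of the product rule, the stochastic integrands lie in $L^{1,2}$. The stochastic integrals therefore have mean zero by (8.1).

For $\Gamma\cdot\delta Y$, using $\chi^k\delta Z^k=\delta Z^k$ for $k\in\mathsf J$, we get
$$J(v)-J(\bar v)=\mathbb E\langle\Gamma_T,\delta Y_T\rangle+\mathbb E\int_0^T\big\langle\Gamma,\ f[\Theta,v]-f[\bar\Theta,\bar v]-D_yf\,\delta Y-D_zf\,\delta Z\big\rangle dt.$$
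The second entry of the last pairing equals
$$f[\Theta^\Delta,v]-f[\bar\Theta,\bar v]-D_zf\,\Delta+D_xf\,\delta X+e^f.$$
Also $\langle\Gamma_T,\delta Y_T\rangle=\langle p_T,\delta X_T\rangle+\langle\Gamma_T,e^\Phi\rangle$. For $p\cdot\delta X$, we get
$$\mathbb E\langle p_T,\delta X_T\rangle=\mathbb E\int_0^T\big(\langle p,\delta b+e^b\rangle+\langle q,\delta\sigma+e^\sigma\rangle-\langle\Gamma,D_xf\,\delta X\rangle\big)dt.$$
Substitute these expressions and compare with (2.8). ∎

**Lemma 4.2.** We have
$$I=\frac12\mathbb E\langle X^1_T,\mathcal R_TX^1_T\rangle+\frac12\mathbb E\int_0^T\langle X^1,\mathcal MX^1\rangle dt+o(\varepsilon).$$

*Proof.* We first show that
$$\mathbb E\int_0^T\langle\Gamma,e^f\rangle dt=\frac12\mathbb E\int_0^T\langle\mathcal TX^1,D^2f\{\Gamma\}\mathcal TX^1\rangle dt+o(\varepsilon).\tag{4.1}$$
Since $s>2$ and $\Gamma$ has all moments, Hölder's inequality gives
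$$\mathbb E\int_0^T|\Gamma|\,|\xi|_*|\xi'|_*\,dt\le C\|\xi\|_{s,2}\|\xi'\|_{s,2}.\tag{4.2}$$

a) *The integrals over $E$.* By (3.6) and Proposition 3.3,
$$\|\mathbf 1_Ee^f\|_{2,1}\le C\|\mathbf 1_Ew\|_{4,1}\|\delta X\|_{4,\infty}+C\sqrt\varepsilon\,\|\mathbf 1_E\eta\|_{2,2}=o(\varepsilon).$$
On the right of (4.1), the set $E$ contributes at most $C\|\mathbf 1_E\mathcal TX^1\|_{s,2}^2=o(\varepsilon)$.

b) *Replacing the increment.* On $E^c$,
$$e^f=\int_0^1(1-\tau)f''[\bar\Theta+\tau\eta,\bar v](\eta,\eta)\,d\tau.$$
By (2.1) and (4.2), replacing $(\eta,\eta)$ with $(\mathcal TX^1,\mathcal TX^1)$ causes an error of at most
$$C\|\eta-\mathcal TX^1\|_{s,2}\big(\|\eta\|_{s,2}+\|\mathcal TX^1\|_{s,2}\big)=o(\varepsilon).$$

c) *Replacing the base point.* Let $\mathcal D^\tau$ be the pair $D^2f\{\Gamma\}$ with the derivatives of $f$ evaluated along $(\bar\Theta+\tau\eta,\bar v)$. The remaining error is at most
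$$\|X^1\|_{4,\infty}^2\int_0^1\|\mathcal T^*(\mathcal D^\tau-\mathcal D^0)\mathcal T\|_{2,1}\,d\tau.$$
Expand the composition. Each term is a partial integral, over finitely many copies of $\Omega^1$, of a product of four factors: two parts of $\mathcal T$, one copy of $\Gamma$, and one difference of second derivatives of $f$.

The product of the first three factors does not depend on $\varepsilon$, and it lies in $L^{2,1}$ because $r>4$. The fourth factor is bounded. It tends to zero in measure by continuity, since $\|\eta\|_{2,2}\to0$ and the Wasserstein distance between the two laws is at most $|\eta|_\circ$. By dominated convergence, the integral over $\tau$ tends to zero. This proves (4.1).

The same three steps apply to $b$ and $\sigma$, with $\delta X$ and the identity in place of $\eta$ and $\mathcal T$:

- By (3.8), the errors in a) are at most $C\varepsilon\|\mathbf 1_E(p,q)\|_{2,2}=o(\varepsilon)$.
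- The error in b) is at most $C\sqrt\varepsilon\,\|(p,q)\|_{2,1}\|\delta X-X^1\|_{4,\infty}=o(\varepsilon)$.
- In c), the dominating function is a multiple of a copy of $|p|+|q|\in L^{2,1}$.

For $\Phi$, only b) and c) are needed, at time $T$ and with the weight $\Gamma_T\in L^2$. Adding the four expansions proves the lemma. ∎

**Lemma 4.3.** We have
$$\mathbb E\langle X^1_T,\mathcal R_TX^1_T\rangle+\mathbb E\int_0^T\langle X^1,\mathcal MX^1\rangle dt=\mathbb E\int_0^T\sum_k\langle\delta\sigma^k,\mathcal R^{[k]}\delta\sigma^k\rangle dt+o(\varepsilon).$$

*Proof.* Let $\mathsf b,\mathsf s^k$ be the coefficients in (3.4), and let $\mathcal G$ be the driver (2.7). By Lemma 3.2, the product rule and (8.1), $\mathbb E\langle X^1_T,\mathcal R_TX^1_T\rangle$ equals
$$\mathbb E\int_0^T\Big\{\langle\mathsf b,\mathcal RX^1\rangle+\Big\langle X^1,-\mathcal GX^1+\mathcal R\mathsf b+\sum_k\widehat{\mathcal N}^k\mathsf s^k\Big\rangle+\sum_k\big\langle\mathsf s^k,\mathcal N^kX^1+\mathcal R^{[k]}\mathsf s^k\big\rangle\Big\}dt.$$
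By (2.7), the terms quadratic in $X^1$ add up to $-\langle X^1,\mathcal MX^1\rangle$. The terms without $X^1$ give $\sum_k\langle\delta\sigma^k,\mathcal R^{[k]}\delta\sigma^k\rangle$. Every other term contains one factor $X^1$ and one factor $\delta b$ or $\delta\sigma$. Their total contribution is at most
$$C\|X^1\|_{4,\infty}\|\mathbf 1_Ew\|_{4,2}\|\mathbf 1_E(\mathcal R,\mathcal N,\widehat{\mathcal N})\|_{2,2}=o(\varepsilon).\qquad∎$$

*Proof of Theorem 2.5.* Lemmas 4.1–4.3 give (i). By (i), condition (2.10) implies stationarity.

Conversely, let $\bar v$ be stationary and let $v\in\mathcal V$. The process $\mathcal H(t,v_t)$ is integrable and progressive, and it depends only on $(t,\omega^0)$. Define $v'=v$ where this process is negative and $v'=\bar v$ elsewhere. For fixed $(t,\omega^0)$, the whole population then uses either $v$ or $\bar v$. Therefore
$$\mathcal H(t,v'_t)=-\mathcal H(t,v_t)^-.\tag{4.3}$$
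If (2.10) fails, there is $c>0$ such that $\mathbb E\mathcal H(t,v'_t)\le-c$ on a set of times of positive measure. Choose a subset of measure $\varepsilon$, and use $v'$ on it and $\bar v$ elsewhere. By (i), the change in cost is at most $-c\varepsilon+o(\varepsilon)$. This contradicts stationarity. ∎

## 5 Examples with linear dynamics

In this section there is one regime, $n=m=d_1=1$, $\gamma=1$, $X_0=0$, $V=\{0,1\}$ and $\bar v=0$.

**Example 5.1 (the inequality in [9]).** Take $d_0=0$ and
$$dX=v\,dt+dW,\qquad f=0,\qquad Y_T=X_T\,\mathbb E^1X_T.$$
Assumptions 1–3 of [9] hold. Since $J(v)=(\mathbb EX_T)^2$, the control $\bar v$ is optimal.

The first-order adjoint processes of [9] are $p^0=q^0=0$ and $p^1=W$, and $\delta\sigma=0$. At the control value $1$, the inequality of [9, Theorem 2.5] becomes $p^1_t\,\mathbb E^1[\delta b]=W_t\ge0$, which is false. In Corollary 2.7 we have $p=q=0$, and (2.12) holds with equality.

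The reason for the failure is that localizing a control on an event of $\Omega^1$ changes $\mathbb E^1[\delta b]$. The conditional expectation has to be moved onto the adjoint process before localizing, as is done in (2.5).

For the next two examples take $d_0=1$, and write $Z^0$ for the integrand of $W^0$. Let $g$ be smooth and compactly supported, with $g(z)=z^2$ on $[-1,1]$. Consider
$$dX=v\,dW^0,\qquad Y_T=\mathbb E^1X_T.$$

**Example 5.2 (condition (2.10) is strictly stronger than (2.11)).** Let the driver be $v-2g(Z^0)$. Then
$$\bar\Theta=0,\qquad\Gamma=p=1,\qquad q=0,\qquad\mathcal P=(0,1),\qquad\mathcal Z=0,\qquad\mathcal R=0.$$
The shift of $Z^0$ is $\mathbb E^1u$, so
$$h(t,a)=a,\qquad\mathcal H(t,u)=\mathbb E^1u-2(\mathbb E^1u)^2.$$
Thus $\bar v$ is the unique pointwise minimizer of $h$. But $\mathcal H(t,1)=-1$, so Theorem 2.5 shows that $\bar v$ is not optimal.

This can be checked directly. For $v=\mathbf 1_E$ with $E$ deterministic, $Y_t=X_t-|E\cap[t,T]|$. Hence $J(v)=-|E|$, in agreement with (2.9).

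**Example 5.3 (the kernel $\Pi$ cannot be omitted).** Let the driver be $g(Z^0)-g(\mathbb E^1v)$. For every control, the solution is $Y=\mathbb E^1X$ with $Z^0=\mathbb E^1v$. So $J\equiv0$ and $\bar v$ is optimal.

The adjoint processes are those of Example 5.2, and $\mathcal H\equiv0$. If the shift in (2.8) were replaced by its local part $\pi\delta\sigma=0$, the value at $u=1$ would be $-1$. The resulting condition would reject an optimal control.

## 6 Application to problems with constraints

Put $\mathcal Y(v)=\mathbb E[Y^v_0]\in\mathbb R^m$, and consider the problem
$$\text{minimize }\mathcal Y_1(v)\ \text{ over }v\in\mathcal V,\qquad\text{subject to }\mathcal Y_2(v)=\dots=\mathcal Y_m(v)=0.\tag{6.1}$$
A component with zero driver gives a constraint $\mathbb E[\Phi_j(X_T,\mathcal L^1(X_T),\alpha_T)]=0$. Other components give constraints on recursive utilities.

**Theorem 6.1.** Let Assumptions 1–2 hold and let $\bar v$ solve (6.1). Then there is a unit vector $\gamma$ with $\gamma_1\ge0$ such that (2.10) holds with $\Gamma_0=\gamma$.

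*Proof.* We combine (2.9) with the classical separation and fixed-point argument, using diffuse spike variations as in [14].

The processes $\Gamma,p,q,\mathcal R$ are linear in $\gamma$, and $\mathcal P$ does not depend on $\gamma$. Hence $\mathcal H=\gamma\cdot\mathbf H$ for an $\mathbb R^m$-valued $\mathbf H$. Let $\mathcal K$ be the convex cone generated by the basis vector $\mathbf e_1$ and the vectors
$$K(v)=\mathbb E\int_0^T\mathbf H(t,v_t)\,dt,\qquad v\in\mathcal V.$$
If $\mathcal K\ne\mathbb R^m$, there is a unit vector $\gamma$ with $\gamma\cdot\mathcal K\ge0$. Then $\gamma_1\ge0$, and applying $\gamma\cdot K(v')\ge0$ to the control in (4.3) gives (2.10).

Suppose that $\mathcal K=\mathbb R^m$. Represent each vector $\pm\mathbf e_i$ by generators, and split the coordinates of $y\in\mathbb R^m$ into positive and negative parts. This gives controls $v^1,\dots,v^N$ and continuous functions $c_j\ge0$ with
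$$y=c_0(y)\mathbf e_1+\sum_{j=1}^Nc_j(y)K(v^j).$$
Put $s_0=0$ and $s_j=c_1+\dots+c_j$. Let $|y|\le2$, let $\varepsilon$ be small, and let $l\in\mathbb N$. Define $v^{\varepsilon,y}_t=v^j_t$ when the fractional part of $lt/T$ lies in $[\varepsilon s_{j-1}(y),\varepsilon s_j(y))$, and $v^{\varepsilon,y}_t=\bar v_t$ otherwise. These controls lie in $\mathcal V(M,C\varepsilon)$, with $M$ and $C$ independent of $l$, $y$ and $\varepsilon$.

For $g\in L^1(0,T)$, as $l\to\infty$,
$$\int_0^Tg(t)\mathbf 1_{\{\operatorname{frac}(lt/T)<\tau\}}\,dt\to\tau\int_0^Tg(t)\,dt\qquad\text{uniformly in }\tau\in[0,1].$$
This is clear for continuous $g$ and follows in general by density. Choose $l=l(\varepsilon)$ so that the error is at most $\varepsilon^2$ for each $g(t)=\mathbb E\mathbf H(t,v^j_t)$. By (2.9), applied to each coordinate,
$$F_\varepsilon(y):=\varepsilon^{-1}\big(\mathcal Y(v^{\varepsilon,y})-\mathcal Y(\bar v)\big)+c_0(y)\mathbf e_1\to y\qquad\text{uniformly for }|y|\le2.$$

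For fixed $\varepsilon$, the map $F_\varepsilon$ is continuous, by Lemma 3.1 with $v^{\varepsilon,y}$ as the reference control. For small $\varepsilon$, the map $y\mapsto y-F_\varepsilon(y)-\mathbf e_1$ sends the ball of radius $2$ into itself. Brouwer's theorem gives $y$ with $F_\varepsilon(y)=-\mathbf e_1$, that is,
$$\mathcal Y(v^{\varepsilon,y})=\mathcal Y(\bar v)-\varepsilon(1+c_0(y))\mathbf e_1.$$
This control satisfies the constraints and has a smaller cost, a contradiction. ∎

## 7 Concluding remarks

i) If $m=\gamma=1$ and $f$ depends neither on $(Y,Z)$ nor on their law, then $\Gamma=1$ and $\mathcal P$ drops out of (2.7) and (2.8). The kernel $R$ then plays the role of the third adjoint process of [20]. For a recursive cost, $\Pi$ enters both the shift $\Delta$ and the source term of the equation for $R$.

ii) Suppose that the common volatility is uncontrolled, and that the laws of $Z$ and $v$ do not enter the coefficients. Then (2.8) reduces to $\mathcal H(t,u)=\mathbb E^1[h(t,u)]$. This is why Corollary 2.7 can be stated without two-particle equations.

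iii) Our assumptions exclude fully coupled systems, drivers of quadratic growth in $Z$, and jumps of $X$. The results of [4, 8, 11, 12] in those directions, which have no conditional mean-field term, are not contained in Theorem 2.5.

## 8 Appendix

### 8.1 Basic estimates

We use two standard facts. First, every square integrable $\mathbb F$-martingale is its initial value plus a stochastic integral against $B$; see [7, Proposition 3.9]. An independent initial variable does not affect this. On the two-particle space, the same holds after adjoining $\tilde B^k$, $k\in\mathsf I$.

Second, for $U=\sum_k\int z^kdB^k$ with normalized integrands,
$$\|U\|_{1,\infty}\le C\|z\|_{1,2},\qquad\|z\|_{\beta,2}\le C_\beta\|U\|_{\beta,\infty},\qquad\|U\|_{\beta,\infty}\le C_\beta\|z\|_{\beta,\beta}\qquad(2\le\beta<\infty).\tag{8.1}$$
These are the predictable-bracket forms of the Burkholder–Davis–Gundy inequalities [13]. The last one also uses that the jump sizes and intensities of $B$ are bounded.

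**Lemma 8.1.** Let $2\le\beta<\infty$ and $g\in L^{\beta,1}$. The maps $F,F^k$ below send progressive processes to progressive processes and vanish at zero.

(i) Suppose that $|F(x)_t-F(x')_t|\le L|x_t-x'_t|_*$, and likewise for each $F^k$. Let $x_0\in L^\beta(\mathscr F_0)$ and $g^k\in L^{\beta,2}$, with $g^k=0$ for $k\in\mathsf J$. Then
$$dx=(F(x)+g)\,dt+\sum_k(F^k(x)+g^k)\,dB^k$$
has a unique solution in $L^{\beta,\infty}$, and $\|x\|_{\beta,\infty}\le C(\|x_0\|_\beta+\|g\|_{\beta,1}+\sum_k\|g^k\|_{\beta,2})$.

(ii) On the one- or two-particle space, suppose that for every time interval $I$,
$$\|\mathbf 1_I(F(y,z)-F(y',z'))\|_{\beta,2}\le L\|\mathbf 1_I(y-y',z-z')\|_{\beta,2}.$$
Let $B$ list all driving martingales of that space. Then for each terminal value $y_T\in L^\beta$, the equation
$$-dy=(F(y,z)+g)\,dt-z\,dB$$
has a unique solution in $L^{\beta,\infty}\times L^{\beta,2}$, and $\|y\|_{\beta,\infty}+\|z\|_{\beta,2}\le C(\|y_T\|_\beta+\|g\|_{\beta,1})$.

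*Proof.* (i) Apply the Brownian Burkholder–Davis–Gundy inequality to the terms $g^k$, and the last inequality of (8.1) to the terms $F^k$. The $\beta$-th moment of the supremum on $[0,t]$ of the Lipschitz terms is at most $C\int_0^t\mathbb E|x_\tau|^\beta d\tau$, and similarly for differences. Picard iteration and Gronwall's lemma give the result.

(ii) For $F=0$, use martingale representation, Doob's inequality and (8.1). In general, on an interval $I$ of length $\delta\le1$,
$$\|\mathbf 1_I(F(y,z)-F(y',z'))\|_{\beta,1}\le L\sqrt\delta\,\big(\|\mathbf 1_I(y-y')\|_{\beta,\infty}+\|\mathbf 1_I(z-z')\|_{\beta,2}\big).$$
So the Picard map is a contraction for small $\delta$, independently of $y_T$ and $g$. Iterating backwards over finitely many intervals gives existence, uniqueness and the estimate. ∎

### 8.2 Proof of Lemma 2.4

The pairs $Db,D\sigma^k,D_yf,D_zf$ are bounded, while $D_xf\in L^{r,2}$ and $D\Phi\in L^r$. Lemma 8.1(i) gives $\Gamma$ with all moments, and Lemma 8.1(ii) then gives $(p,q)$.

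Each driver in (2.6) and (2.7) is a given source plus terms in which one unknown pair, or its local part, is composed with bounded pairs. The local part of a composition is the product of the local parts. Hence the first line of (2.3) is a closed linear BSDE with bounded coefficients.

Once it is solved, the local parts enter the second line as known sources. The remaining terms are linear in the unknown kernels, and they satisfy the hypothesis of Lemma 8.1(ii) by (2.2).

For (2.6), this argument applies with $\beta=r$ and gives $\mathcal T\in L^{r,2}$. Since $r>4$ and $D^2f\{\Gamma\}\in L^{\beta,\infty}$ for all finite $\beta$, (2.2) yields $\mathcal M\in L^{2,1}$. The argument therefore applies to (2.7) with $\beta=2$. ∎

### 8.3 Proof of Corollary 2.6

Fix $a\in V$ and $t_0\in(0,T)$. For each $N$, partition $\Omega^1$ into $\sigma(W_{t_0})$-measurable sets $A_1,\dots,A_N$ of probability $1/N$. Let $\mathbf 1_j$ be the indicator of $\{t>t_0\}\cap\{h(t,a)<0\}\cap A_j$. Define $v^j=a$ on this set and $v^j=\bar v$ elsewhere.

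Fix $(t,\omega^0)$ with $t>t_0$ such that the countably many inequalities $\mathcal H(t,v^j_t)\ge0$ hold and the conditional moments supplied by Lemmas 2.3 and 2.4 are finite. This excludes only a null set. We show that
$$\sum_{j=1}^N\mathcal H(t,v^j_t)\to-\mathbb E^1[h(t,a)^-]\qquad\text{as }N\to\infty.\tag{8.2}$$

a) Since the law of the control is absent, $\delta b(v^j)=\mathbf 1_j\delta b(a)$, and likewise for $\sigma$. The terms containing $p,q,P$ are therefore additive in $j$. The terms containing $R$ integrate a fixed integrable function over a subset of $\bigcup_jA_j\times A_j$. This set has measure $1/N$, so their sum tends to zero.

b) Write $(0,0,\Delta(v^j))=\mathbf 1_j\zeta+\rho_j$, where $\rho_j$ is the contribution of $\Pi$. By the Cauchy–Schwarz inequality,
$$\rho:=\Big(\sum_j|\rho_j|^2\Big)^{1/2}\le(\tilde{\mathbb E}|\Pi|^2)^{1/2}\max_j|\mathbf 1_j\delta\sigma(a)|_\circ\to0\qquad\text{in }L^4(\Omega^1).$$
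Put $F_j(\xi)=\langle\Gamma,f[\bar\Theta+\xi,v^j]-f[\bar\Theta,\bar v]-Df\,\xi\rangle$. The $z$-components of $f_\theta,f_\mu$ are bounded, and they are Lipschitz for a fixed control value. Use boundedness where $\mathbf 1_j=1$ and the Lipschitz property elsewhere. This gives
$$|F_j(\mathbf 1_j\zeta+\rho_j)-F_j(\mathbf 1_j\zeta)|\le C\,\mathbb E^1\big[|\Gamma|(\mathbf 1_j+|\mathbf 1_j\zeta|_*+|\rho_j|_*)|\rho_j|_*\big].$$
By the Cauchy–Schwarz inequality in $j$, the sum of these errors is at most
$$C\,\mathbb E^1\big[|\Gamma|(1+|\zeta|_*+|\rho|_*)|\rho|_*\big].$$
This tends to zero because $\Gamma\in L^4(\Omega^1)$ and $\zeta\in L^2(\Omega^1)$.

c) Let $\mu_\tau=\mathcal L^1(\bar\Theta+\tau\mathbf 1_j\zeta)$. By Definition 2.2,
$$f[\bar\Theta+\mathbf 1_j\zeta,v^j]=f(\bar\Theta+\mathbf 1_j\zeta,v^j,\bar\mu)+\int_0^1\tilde{\mathbb E}\big[f_\mu(\bar\Theta+\mathbf 1_j\zeta,v^j,\mu_\tau;\tilde{\bar\Theta}+\tau\tilde\zeta)\,\tilde\zeta\,\tilde{\mathbf 1}_j\big]d\tau.$$
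Replace the first three arguments of $f_\mu$ by $(\bar\Theta,\bar v,\bar\mu)$. The error is at most $C(\mathbf 1_j+|\mathbf 1_j\zeta|_\circ)\mathbb E^1[\mathbf 1_j|\zeta|]$. After pairing with $\Gamma$ and summing over $j$, it is at most
$$C\,\mathbb E^1|\zeta|\ \max_j\Big(\mathbb E^1[\mathbf 1_j|\Gamma|]+|\mathbf 1_j\zeta|_\circ\,\mathbb E^1|\Gamma|\Big)\to0.$$
After this replacement, Fubini's theorem identifies $F_j(\mathbf 1_j\zeta)$ with the $\mathbb E^1$-expectation of $\mathbf 1_j$ times the last two lines of (2.11).

Steps a)–c) prove (8.2). Its left side is nonnegative and $t_0$ is arbitrary, so $h(t,a)\ge0$ a.e. If $b,\sigma,f$ are continuous in $a$, then so is $h$. A countable dense subset of $V$ then gives a common null set. ∎
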